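\documentclass[final]{siamltex}

\usepackage{amsmath,amsfonts,amssymb}
\DeclareMathAlphabet{\mathbf}{OT1}{cmr}{bx}{it}

\newcommand{\vb}{{\mathbf b}}
\newcommand{\vd}{{\mathbf d}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vf}{{\mathbf f}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vn}{{\mathbf n}}
\newcommand{\vr}{{\mathbf r}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\spK}{{\cal K}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\AHA}{A^H\!A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\real}{Re}
\newtheorem{remark}[theorem]{Remark}

\title{Near instance optimality of sketched GMRES \\ for Stieltjes functions of non-Hermitian matrices}
\author{Claude}
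\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sketched GMRES approximation to $f(A)\vb$ is known to converge at a fixed linear rate when $f$ is a Stieltjes function and $A$ is positive real. We show that at every iteration its error is within a fixed factor of the smallest error attainable by a real polynomial of the same degree. For real data, and for Hermitian matrices, this is the error of the best approximation from the Krylov space. The only assumption on $A$ is that it has no eigenvalue on the closed negative real axis. The factor is explicit and does not depend on $f$, $\vb$, the iteration number, or the matrix size, and in the Euclidean norm it has the optimal order in all of its parameters. For positive real matrices we determine the best possible factor exactly, both for sketched GMRES and for the standard Arnoldi approximation. An example shows that for complex data no such comparison with complex polynomials is possible.
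\end{abstract}

\section{Introduction}\label{sec:intro}

Many large-scale simulations require the vector $f(A)\vb$, where $A\in\C^{N\times N}$ is sparse, $\vb\in\C^N$, and $f$ is a scalar function. Polynomial Krylov methods look for an approximation in $\spK_m:=\Span\{\vb,A\vb,\dots,A^{m-1}\vb\}$. For non-Hermitian $A$ much of their time can go into orthogonalization, and G\"uttel and Schweitzer~\cite{GS23} showed how randomized sketching avoids this expense. We revisit the convergence theory of their sketched GMRES method for \emph{Stieltjes functions}
\begin{equation}\label{eq:stieltjes}
f(z)=\int_0^\infty\frac{\dmu(t)}{t+z},
\end{equation}
where $\mu\ne0$ is a positive measure on $[0,\infty)$ with $\int_0^\infty(1+t)^{-1}\dmu(t)<\infty$. Among these functions are $z^{-\alpha}$ for $0<\alpha\le1$ and $\log(1+z)/z$.

The method uses a matrix $S\in\C^{s\times N}$, usually drawn at random, which satisfies
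\begin{equation}\label{eq:sketch}
(1-\eps)\|\vv\|^2\le\|S\vv\|^2\le(1+\eps)\|\vv\|^2\quad\text{for all }\vv\in\spK_{m+1}
\end{equation}
with some $\eps\in[0,1)$. For each $t\ge0$ it minimizes the sketched residual of $(tI+A)\vx(t)=\vb$ over $\spK_m$, and it integrates the minimizers against $\mu$ to obtain an approximant $\widetilde\vf_m$. Write $\|\vv\|_M=(\vv^HM\vv)^{1/2}$ and $C_\eps=\sqrt{(1+\eps)/(1-\eps)}$, and let $\delta$ and $\rho$ be the smallest eigenvalues of the Hermitian parts of $A$ and $A^{-1}$. The main result of~\cite{GS23}, Theorem~3.3 there, states that if $A$ is \emph{positive real}, i.e., $\delta>0$, then
\begin{equation}\label{eq:GS}
\|f(A)\vb-\widetilde\vf_m\|_{\AHA}\le C_\eps\|A\|f(\rho\|A\|^2)\,\|\vb\|\,(\sin\beta_0)^m,
\qquad \cos\beta_0=\delta/\|A\|.
\end{equation}
This bound does not reflect the distribution of the eigenvalues or the direction of $\vb$. In several experiments of~\cite{GS23}, by contrast, the error stays close to that of the best approximation from $\spK_m$, even during superlinear convergence. A guarantee of this kind is called \emph{near instance optimality}~\cite{Amsel24}. The related results we know of are
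\begin{itemize}
\item bounds based on the numerical range, which improve Elman's factor $\sin\beta_0$ for GMRES~\cite{Elman82,BGT05} and also cover the Arnoldi approximation to $f(A)\vb$~\cite{BR09}, but which remain worst-case bounds,
\item analyses of other sketched methods, which involve spectral information on the projected matrices~\cite{CKN24,PSS25} or assume that the sketched harmonic Ritz values lie in the right half-plane~\cite{GLN26}, and
\item near instance optimality of the (unsketched) Lanczos method for Hermitian $A$. This was shown for rational functions, with a loss in the degree, by Amsel et al.~\cite{Amsel24}. For Stieltjes functions of positive definite matrices with condition number $\kappa$, Schweitzer~\cite{Schweitzer25} obtained the factor $1+\kappa^2$ in the Euclidean norm, and Chen and Persson~\cite{CP26} found the optimal factor $(\kappa^{1/2}+\kappa^{-1/2})/2$.
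\end{itemize}
See~\cite{survey26} for a recent survey. The proofs in the last group use the spectral theorem, and apart from linear systems we are not aware of a counterpart for non-Hermitian matrices.

In this paper we prove near instance optimality of sketched GMRES and, at the same time, remove the assumption that $A$ is positive real. Let $A$ and $\vb$ be real for the moment, and let $M=I$ or $M=\AHA$. If $A$ has no eigenvalue in $(-\infty,0]$, then
\begin{equation}\label{eq:intro}
\|f(A)\vb-\widetilde\vf_m\|_M\le C_\eps\,\frac{1+\kappa}{\theta}\,\min_{\vx\in\spK_m}\|f(A)\vb-\vx\|_M
\end{equation}
for every Stieltjes function and every $m$. Here $\kappa=\|A\|\|A^{-1}\|$, and $\theta\in(0,1]$ is determined by the largest angle between a vector and its image under $A$; it equals $1$ whenever $\delta\ge0$. For positive real $A$ the factor in~\eqref{eq:intro} can be replaced by
\[
\frac12\left(\frac{C_\eps}{\cos\beta_0}+\frac{\cos\beta_0}{C_\eps}\right),
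\]
and by no smaller function of $\eps$ and $\beta_0$. Both bounds hold for complex data too, with the minimum taken over the vectors $p(A)\vb\in\spK_m$ for which $p$ has real coefficients.

Section~\ref{sec:sgmres} contains the two bounds. They rest on a factorization of $f-p$ for an arbitrary real polynomial $p$, which turns one good approximation to $f(A)\vb$ into good approximations for all the shifted systems. In section~\ref{sec:sharp} we prove that the bounds are sharp. Section~\ref{sec:cons} derives convergence rates, recovers~\eqref{eq:GS} up to a factor independent of $m$, and treats quadrature, stopping criteria, and the Arnoldi approximation. Open questions are listed in section~\ref{sec:concl}. Exact arithmetic is assumed throughout.

\section{Sketched GMRES approximation}\label{sec:sgmres}

From now on $m\ge1$, and the spectrum of $A$ satisfies
\begin{equation}\label{eq:spec}
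\Lambda(A)\cap(-\infty,0]=\emptyset,
\end{equation}
which is precisely the condition for all Stieltjes functions of $A$ to be defined. For $t\ge0$ let $\vx(t)=(tI+A)^{-1}\vb$. The sketched GMRES approximant of~\cite{GS23} is
\begin{equation}\label{eq:sgmres}\tag{sGMRES}
\widetilde\vf_m=\int_0^\infty\widetilde\vx_m(t)\dmu(t),\qquad
\widetilde\vx_m(t)=\arg\min_{\vx\in\spK_m}\|S(\vb-(tI+A)\vx)\|.
\end{equation}
We write $\widetilde\ve_m(t)=\vx(t)-\widetilde\vx_m(t)$ and $\widetilde\vr_m(t)=(tI+A)\widetilde\ve_m(t)$ for the errors and residuals. Let $\Pi_m$ be the set of polynomials of degree at most $m$, and $\Pi_m^\R$ the subset with real coefficients. Our benchmark is
\begin{equation}\label{eq:Em}
E_m^M:=\min_{p\in\Pi^\R_{m-1}}\|f(A)\vb-p(A)\vb\|_M,\qquad M\in\{I,\AHA\}.
\end{equation}

We record three observations for later use.
\begin{enumerate}
\item If $A$ and $\vb$ are real, or if $A$ is Hermitian, then $E_m^M=\min_{\vx\in\spK_m}\|f(A)\vb-\vx\|_M$. Indeed, in both cases $p=p_1+ip_2$ with real $p_1,p_2$ satisfies $\|(f-p)(A)\vb\|_M^2=\|(f-p_1)(A)\vb\|_M^2+\|p_2(A)\vb\|_M^2$. The matrix $S$ may always be complex.
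\item By~\eqref{eq:sketch} and~\eqref{eq:spec}, $S(tI+A)$ is injective on $\spK_m$. Hence $\widetilde\vx_m(t)$ is unique and continuous in $t$. Comparison with $\vx=0$ gives $\|\widetilde\vr_m(t)\|\le C_\eps\|\vb\|$, so that $\vx(t)$, $\widetilde\ve_m(t)$, and $\widetilde\vx_m(t)$ are $O(1/t)$ as $t\to\infty$.
\item The $\mu$-integrals of finitely many continuous $O(1/t)$ functions can be approximated simultaneously by finite sums with positive weights: truncate the half-line and take Riemann--Stieltjes sums. To bound such an integral by $C\|f(A)\vb-p(A)\vb\|_M$, with $p$ fixed and $C$ independent of $\mu$, it therefore suffices to consider
\begin{equation}\label{eq:discrete}
f(z)=\sum_{i=1}^\ell\frac{\mu_i}{t_i+z},\qquad 0\le t_1<\dots<t_\ell,\quad\mu_i>0.
\end{equation}
\end{enumerate}

\subsection{A factorization of the error function}\label{sec:factor}

If $p$ interpolates $f$ at $m$ positive nodes, then $f-p$ is, up to sign, the nodal polynomial times another Stieltjes function. This formula underlies quadrature-based restarting~\cite{FGS14} and is applied to the Lanczos polynomial in~\cite{CP26}. No such interpolation description is known for sketched GMRES; see~\cite[Remark~3.1]{GS23}. We therefore factor the error of the \emph{competing} polynomial, about which we know only that it is real. The following lemma is an elementary relative of the factorization of generalized Nevanlinna functions~\cite{DLLS00}, and its last assertion is the rational case of the classical reciprocity between Stieltjes and complete Bernstein functions~\cite[Chap.~7]{SSV12}.

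Let $\mathcal C$ be the set of finite linear combinations, with nonnegative coefficients, of
\begin{equation}\label{eq:gen}
1,\qquad z,\qquad\frac1{t+z},\qquad\frac z{t+z}\qquad(t\ge0).
\end{equation}

\begin{lemma}\label{lem:factor}
Let $f$ be given by~\eqref{eq:discrete} and let $p\in\Pi_{m-1}^\R$. Then there are $\omega\in\Pi_m^\R$ and $\nu_1,\dots,\nu_\ell>0$ such that
\begin{equation}\label{eq:factor}
f-p=\omega h,\qquad h(z)=\sum_{i=1}^\ell\frac{\nu_i}{t_i+z},\qquad\mu_i=\omega(-t_i)\,\nu_i,
\end{equation}
and such that $1/h(z)$ and $1/(zh(z))$ belong to $\mathcal C$.
\end{lemma}

\begin{proof}
On $(-t_{j+1},-t_j)$ the function $f-p$ is real and continuous, with limit $+\infty$ at the left endpoint and $-\infty$ at the right endpoint. It thus has a zero $-\tau_j$ with $t_j<\tau_j<t_{j+1}$, for $j=1,\dots,\ell-1$. Put
\[
h(z)=\frac{\prod_{j=1}^{\ell-1}(\tau_j+z)}{\prod_{j=1}^{\ell}(t_j+z)}.
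\]
The real polynomial $(f(z)-p(z))\prod_j(t_j+z)$ has degree at most $m+\ell-1$ and vanishes at the $\ell-1$ distinct points $-\tau_j$. Hence $\omega=(f-p)/h\in\Pi_m^\R$. The residue of $h$ at $-t_i$ is
\[
\nu_i=\frac{\prod_{j=1}^{\ell-1}(\tau_j-t_i)}{\prod_{j\ne i}(t_j-t_i)}.
\]
It is positive, since numerator and denominator each have $i-1$ negative factors. Comparing residues in $f-p=\omega h$ gives $\mu_i=\omega(-t_i)\nu_i$. Finally, with $\tau_0=0$,
\[
\frac1{zh(z)}=1+\sum_{i=0}^{\ell-1}\frac{\gamma_i}{\tau_i+z},\qquad
\gamma_i=\frac{\prod_{j=1}^{\ell}(t_j-\tau_i)}{\prod_{0\le j\le\ell-1,\ j\ne i}(\tau_j-\tau_i)}.
\]
Now numerator and denominator each have $i$ negative factors, so $\gamma_i\ge0$. This shows $1/(zh)\in\mathcal C$, and multiplication by $z$ shows $1/h\in\mathcal C$.
\hfill\end{proof}

Given a factorization~\eqref{eq:factor}, we set
\begin{equation}\label{eq:wd}
\vw:=\omega(A)\vb,\qquad\vd:=f(A)\vb-p(A)\vb=h(A)\vw.
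\end{equation}
Since $\omega(z)/\omega(-t_i)=1-(t_i+z)q_i(z)$ for some $q_i\in\Pi_{m-1}$, the vector $\vx_i=q_i(A)\vb\in\spK_m$ satisfies
\begin{equation}\label{eq:xi}
\mu_i\,(\vx(t_i)-\vx_i)=\nu_i\,(t_iI+A)^{-1}\vw.
\end{equation}
In other words, a multiple of the single vector $\vw\in\spK_{m+1}$ is an admissible residual for each of the shifted systems. The minimality of $\widetilde\vx_m(t_i)$ and~\eqref{eq:sketch} yield
\begin{equation}\label{eq:res}
\mu_i\,\|S\widetilde\vr_m(t_i)\|\le\nu_i\|S\vw\|\le\sqrt{1+\eps}\;\nu_i\,\|\vw\|,\qquad i=1,\dots,\ell.
\end{equation}

\subsection{Near-optimality for Stieltjes functions of general matrices}\label{sec:general}

Besides $\kappa=\|A\|\|A^{-1}\|$ we need the quantity
\begin{equation}\label{eq:theta}
\theta:=\min\{1,\,1+\cos\varphi\},\qquad
\cos\varphi:=\min_{\vv\ne0}\frac{\real(\vv^HA\vv)}{\|\vv\|\,\|A\vv\|},
\end{equation}
where $\varphi$ is the angle of $A$ in the sense of Gustafson~\cite{Gustafson68}. For nonsingular $A$, we have $\cos\varphi=-1$ exactly when $A$ has a negative eigenvalue. Thus $\theta>0$ under~\eqref{eq:spec}, and $\theta=1$ if $\delta\ge0$. We abbreviate
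\[
\xi:=\sqrt{\|A\|/\|A^{-1}\|},\qquad D:=\sqrt{(1+\kappa)/\theta}.
\]

\begin{lemma}\label{lem:cone}
For every $g\in\mathcal C$ we have $\|g(A)\|\le D\,g(\xi)$.
\end{lemma}

\begin{proof}
It suffices to consider the functions~\eqref{eq:gen}. For the first two, note that $D\ge1$ and $\|A\|=\sqrt\kappa\,\xi\le D\xi$. For $t\ge0$ and any $\vv$,
\[
\|(tI+A)\vv\|^2\ge t^2\|\vv\|^2+\|A\vv\|^2-2(1-\theta)\,t\|\vv\|\|A\vv\|\ge\theta\,\big(t^2\|\vv\|^2+\|A\vv\|^2\big).
\]
We also have $\xi\|\vv\|\le\sqrt\kappa\,\|A\vv\|$ and $\|A\vv\|\le\sqrt\kappa\,\xi\|\vv\|$. The Cauchy--Schwarz inequality in $\R^2$ now gives
\begin{align*}
(t+\xi)\|\vv\|&\le t\|\vv\|+\sqrt\kappa\,\|A\vv\|\le D\,\|(tI+A)\vv\|,\\
(t/\xi+1)\|A\vv\|&\le\sqrt\kappa\,t\|\vv\|+\|A\vv\|\le D\,\|(tI+A)\vv\|.
\end{align*}
These are the claims for $1/(t+z)$ and $z/(t+z)$.
\hfill\end{proof}

The two lemmas lead to our first main result.

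\begin{theorem}\label{thm:general}
Let $A\in\C^{N\times N}$ have no eigenvalue in $(-\infty,0]$, let $f$ be a Stieltjes function, and let $S$ satisfy~\eqref{eq:sketch}. Then, for $M=I$ and for $M=\AHA$,
\[
\|f(A)\vb-\widetilde\vf_m\|_M\le C_\eps\,\frac{1+\kappa}{\theta}\,E_m^M .
\]
\end{theorem}

\begin{proof}
We compare both sides with
\begin{equation}\label{eq:Delta}
\Delta_m:=\int_0^\infty\frac{\|S\widetilde\vr_m(t)\|}{t+\xi}\dmu(t).
\end{equation}
We have $f(A)\vb-\widetilde\vf_m=\int_0^\infty(tI+A)^{-1}\widetilde\vr_m(t)\dmu(t)$ with $\widetilde\vr_m(t)\in\spK_{m+1}$. Applying~\eqref{eq:sketch} and Lemma~\ref{lem:cone} with $g(z)=1/(t+z)$ and $g(z)=z/(t+z)$, we obtain
\begin{equation}\label{eq:upper}
\|f(A)\vb-\widetilde\vf_m\|\le\frac{D\,\Delta_m}{\sqrt{1-\eps}},\qquad
\|f(A)\vb-\widetilde\vf_m\|_{\AHA}\le\frac{D\,\xi\,\Delta_m}{\sqrt{1-\eps}}.
\end{equation}
Since $D^2=(1+\kappa)/\theta$, it remains to show that
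\begin{equation}\label{eq:lower}
\Delta_m\le\sqrt{1+\eps}\,D\,E_m^I,\qquad\xi\,\Delta_m\le\sqrt{1+\eps}\,D\,E_m^{\AHA}.
\end{equation}
Fix $p\in\Pi_{m-1}^\R$, let $f$ be of the form~\eqref{eq:discrete}, and take $h$, $\vw$, $\vd$ from Lemma~\ref{lem:factor} and~\eqref{eq:wd}. By~\eqref{eq:res},
\[
\Delta_m\le\sqrt{1+\eps}\,\sum_{i=1}^\ell\frac{\nu_i}{t_i+\xi}\,\|\vw\|=\sqrt{1+\eps}\;h(\xi)\,\|\vw\|.
\]
The zeros of $h$ are negative, so $h(A)$ is nonsingular and $\vw=h(A)^{-1}\vd=(Ah(A))^{-1}A\vd$. Lemma~\ref{lem:cone} with $g=1/h$ and $g=1/(zh)$ gives
\[
h(\xi)\|\vw\|\le D\,\|\vd\|,\qquad\xi\,h(\xi)\|\vw\|\le D\,\|\vd\|_{\AHA}.
\]
This proves~\eqref{eq:lower} with $\|f(A)\vb-p(A)\vb\|_M$ in place of $E_m^M$. By observation~3 these inequalities extend to all Stieltjes functions, and we can then minimize over $p$.
\hfill\end{proof}

If the Hermitian part of $A$ is positive semidefinite, the factor is $C_\eps(1+\kappa)$. For bounded $\kappa$ it thus stays bounded as $\delta/\|A\|\to0$, a limit in which~\eqref{eq:GS} no longer predicts any convergence.

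\subsection{The optimal constant for positive real matrices}\label{sec:pr}

Now let $\delta>0$, and put $\chi:=\|A\|/\delta=1/\cos\beta_0$. As in~\cite{Schweitzer25,CP26}, we split the error into its components in $\spK_m$ and orthogonal to $\spK_m$. Let $P$ be the orthogonal projector onto $\spK_m$ with respect to $\langle\vu,\vv\rangle_M=\vv^HM\vu$, and define
\[
c_I(t):=\frac{\delta+t/\chi}{\delta+t},\qquad
c_{\AHA}(t):=\frac{t+\delta}{\sqrt{t^2+2\delta t+\|A\|^2}}.
\]
Both functions take values in $(0,1]$. The next lemma shows that $c_M(t)$ controls both the conditioning of the shifted system and the angle between its solution and a fixed direction. The two effects will cancel exactly.

\begin{lemma}\label{lem:pr}
Let $A$ be positive real, $M\in\{I,\AHA\}$, and $t\ge0$.
\begin{itemize}
\item[(i)] There are $0<\alpha_1\le\alpha_2$ with $\alpha_2/\alpha_1=\chi\,c_M(t)$ such that
\[
\alpha_1\|\vv\|_M\le\|(tI+A)\vv\|\le\alpha_2\|\vv\|_M\quad\text{for all }\vv\in\C^N.
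\]
\item[(ii)] Given $\vw\ne0$, let $\vy=A^{-1}\vw$ if $M=I$, and $\vy=\vw$ otherwise. Then
\[
\real\langle(tI+A)^{-1}\vw,\vy\rangle_M\ge c_M(t)\,\|(tI+A)^{-1}\vw\|_M\,\|\vy\|_M.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $M=I$ take $\alpha_1=t+\delta$ and $\alpha_2=t+\|A\|$. For $M=\AHA$ use $\delta\|\vv\|\le\|A\vv\|\le\|A\|\|\vv\|$ and $\|(tI+A)\vv\|^2\ge(t^2+2\delta t)\|\vv\|^2+\|A\vv\|^2$. These give $\alpha_1=\sqrt{t^2+2\delta t+\|A\|^2}/\|A\|$ and $\alpha_2=1+t/\delta$.

(ii) For a unit vector $\vz$ write $a=\|A\vz\|$ and $r=\real(\vz^HA\vz)$, so that $\delta\le r\le a\le\|A\|$. If $M=I$, scale $\vw$ so that $\vz=A^{-1}(tI+A)^{-1}\vw$ is a unit vector. The two vectors in the claim are $A\vz$ and $(tI+A)\vz$, and
\[
\frac{\real\langle A\vz,(tI+A)\vz\rangle}{\|A\vz\|\,\|(tI+A)\vz\|}\ge\frac{a^2+tr}{a(a+t)}\ge\frac{a+t/\chi}{a+t}\ge\frac{\delta+t/\chi}{\delta+t}.
\]
If $M=\AHA$, scale $\vw$ so that $\vz=A(tI+A)^{-1}\vw$ is a unit vector. Then $A\vy=(tI+A)\vz$, and
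\[
\frac{\real\langle\vz,(tI+A)\vz\rangle}{\|(tI+A)\vz\|}=\frac{t+r}{\sqrt{(t+r)^2+a^2-r^2}}\ge\frac{t+\delta}{\sqrt{(t+\delta)^2+\|A\|^2-\delta^2}}.
\]
In both cases the right-hand side is $c_M(t)$.
\hfill\end{proof}

\begin{lemma}\label{lem:transfer}
Let $A$ be positive real and $M\in\{I,\AHA\}$. Let $\ve(t)\in\vx(t)+\spK_m$ be continuous in $t$ and $O(1/t)$, and suppose that for some $L\ge0$
\begin{equation}\label{eq:L}
\|P\ve(t)\|_M\le L\,c_M(t)\,\|(I-P)\ve(t)\|_M\quad\text{for all }t\ge0.
\end{equation}
Then $\big\|\int_0^\infty\ve(t)\dmu(t)\big\|_M\le\sqrt{1+L^2}\,E_m^M$.
\end{lemma}

\begin{proof}
Fix $p\in\Pi_{m-1}^\R$. By observation~3 we may assume~\eqref{eq:discrete} and use the notation of section~\ref{sec:factor}. Let $\ve=\sum_i\mu_i\ve(t_i)$. As $\ve-\vd\in\spK_m$, we have $\|(I-P)\ve\|_M\le\|\vd\|_M$. In the same way,~\eqref{eq:xi} implies
\[
\mu_i\|(I-P)\ve(t_i)\|_M\le\nu_i\|(t_iI+A)^{-1}\vw\|_M.
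\]
If $\vw=0$, then $P\ve=0$ by~\eqref{eq:L}. Otherwise we use~\eqref{eq:L}, Lemma~\ref{lem:pr}(ii), and $\vd=\sum_i\nu_i(t_iI+A)^{-1}\vw$ to get
\[
\|P\ve\|_M\le L\sum_{i=1}^\ell\nu_i\,c_M(t_i)\,\|(t_iI+A)^{-1}\vw\|_M\le L\,\frac{\real\langle\vd,\vy\rangle_M}{\|\vy\|_M}\le L\,\|\vd\|_M.
\]
Hence $\|\ve\|_M^2\le(1+L^2)\|\vd\|_M^2$.
\hfill\end{proof}

Our second main result has the same hypotheses as~\eqref{eq:GS}.

\begin{theorem}\label{thm:pr}
Let $A\in\C^{N\times N}$ be positive real with $\chi=\|A\|/\delta$, let $f$ be a Stieltjes function, and let $S$ satisfy~\eqref{eq:sketch}. Then, for $M=I$ and for $M=\AHA$,
\[
\|f(A)\vb-\widetilde\vf_m\|_M\le\frac12\left(C_\eps\chi+\frac1{C_\eps\chi}\right)E_m^M.
\]
\end{theorem}

\begin{proof}
Fix $t\ge0$ and write $k=C_\eps\chi$, $c=c_M(t)$, and $\ve=\widetilde\ve_m(t)$. We verify~\eqref{eq:L} and may assume $\ve\ne0$. The space $\mathcal X=(tI+A)^{-1}\spK_{m+1}$ contains $\spK_m$ and $\ve$. Define the $M$-self-adjoint operator $G$ on $\mathcal X$ by
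\[
\langle G\vu,\vv\rangle_M=\langle S(tI+A)\vu,S(tI+A)\vv\rangle,\qquad\vu,\vv\in\mathcal X.
\]
By~\eqref{eq:sketch} and Lemma~\ref{lem:pr}(i), its spectrum lies in $[g_1,g_2]$, where $g_1=(1-\eps)\alpha_1^2$, $g_2=(1+\eps)\alpha_2^2$, and $\sqrt{g_2/g_1}=kc\ge1$. Since $(G-g_1I)(g_2I-G)$ is positive semidefinite, we have the Kantorovich-type inequality
\[
(g_1+g_2)\langle G\ve,\ve\rangle_M\ge\|G\ve\|_M^2+g_1g_2\|\ve\|_M^2\ge2\sqrt{g_1g_2}\,\|G\ve\|_M\|\ve\|_M.
\]
The normal equations for~\eqref{eq:sgmres} say that $G\ve$ is $M$-orthogonal to $\spK_m$. Therefore $\langle G\ve,\ve\rangle_M\le\|G\ve\|_M\|(I-P)\ve\|_M$, and so
\[
\|\ve\|_M\le\frac12\Big(kc+\frac1{kc}\Big)\|(I-P)\ve\|_M.
\]
By the Pythagorean theorem and $c\le1$,
\[
\|P\ve\|_M\le\frac12\Big(kc-\frac1{kc}\Big)\|(I-P)\ve\|_M\le\frac c2\Big(k-\frac1k\Big)\|(I-P)\ve\|_M.
\]
Lemma~\ref{lem:transfer} applies with $L=(k-1/k)/2$, for which $\sqrt{1+L^2}=(k+1/k)/2$.
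\hfill\end{proof}

For positive real matrices $\kappa\le\chi$. Theorem~\ref{thm:pr} has the smaller factor if $\chi\le2\kappa$, whereas Theorem~\ref{thm:general} is preferable if $\chi\gg\kappa$, as happens for well-conditioned matrices that are nearly skew-Hermitian.

\section{Sharpness of the bounds}\label{sec:sharp}

We give three constructions, in which $\vu_j$ denotes the $j$th canonical unit vector. The matrices $S$ are square; examples with $s\ll N$ follow by appending diagonal copies of $A$ and padding $\vb$ and $S$ with zeros.

\subsection{Positive real matrices}

The first construction adapts the hard instance for the Lanczos method in~\cite[Sec.~3]{CP26}.

\begin{proposition}\label{prop:pr}
Let $m\ge1$, $\chi>1$, $\eps\in[0,1)$, and $M\in\{I,\AHA\}$. The factor in Theorem~\ref{thm:pr} cannot be decreased, even for real symmetric $A$ and real $\vb$ and $S$.
\end{proposition}

\begin{proof}
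Let $N=m+1$, let $A$ be diagonal with entries $1=\lambda_1<\dots<\lambda_N=\chi$, and let $f(z)=1/(t+z)$. Given $\vn\in\R^N$ without zero entries, put $b_j=1/\big(n_j\prod_{i\ne j}(\lambda_j-\lambda_i)\big)$. Then $\spK_{m+1}=\C^N$, and $\vn^Tp(A)\vb$ is the divided difference of $p$ at $\lambda_1,\dots,\lambda_N$, so that $\spK_m=\vn^\perp$.

Let $S$ be diagonal with entries in $[\sqrt{1-\eps},\sqrt{1+\eps}]$. Put $T=M^{1/2}$ and $\vv=T^{-1}\vn$, and let $G=S^2(tI+A)^2T^{-2}$ have diagonal entries $g_j$. The error $\widetilde\ve_m(t)$ is nonzero, and by the normal equations $T\widetilde\ve_m(t)$ is a multiple of $G^{-1}\vv$. As $T\spK_m=\vv^\perp$, we find
\[
\frac{\|f(A)\vb-\widetilde\vf_m\|_M}{E_m^M}=\frac{\|G^{-1}\vv\|\,\|\vv\|}{\vv^TG^{-1}\vv}
\;\longrightarrow\;\frac12\left(\sqrt{\frac{g_N}{g_1}}+\sqrt{\frac{g_1}{g_N}}\right)
\]
as $\vv\to\sqrt{g_1}\,\vu_1+\sqrt{g_N}\,\vu_N$. For $M=I$ take $t=0$, $S_{11}=\sqrt{1-\eps}$, and $S_{NN}=\sqrt{1+\eps}$, which gives $\sqrt{g_N/g_1}=C_\eps\chi$. For $M=\AHA$ interchange these two entries of $S$. Then $\sqrt{g_1/g_N}=C_\eps\chi\,(t+1)/(t+\chi)$, and we let $t\to\infty$.
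\hfill\end{proof}

\subsection{General matrices}

Each of $C_\eps$, $1+\kappa$, and $1/\theta$ is needed in Theorem~\ref{thm:general}, and so is their product.

\begin{proposition}\label{prop:general}
Let $\kappa\ge2$, $\theta_0\in(0,1]$, and $\eps\in[0,1)$. There are a real normal matrix $A$ satisfying~\eqref{eq:spec}, with condition number $\kappa$ and $\theta\ge\theta_0$, a real vector $\vb$, a real matrix $S$ satisfying~\eqref{eq:sketch} for $m=2$, and a Stieltjes function $f$ such that
\[
\|f(A)\vb-\widetilde\vf_2\|\ge\frac1{900}\,C_\eps\,\frac{1+\kappa}{\theta_0}\,E_2^I>0.
\]
\end{proposition}

\begin{proof}
If $\theta_0>1/300$, use Proposition~\ref{prop:pr} with $\chi=\kappa$. It provides an error ratio above $C_\eps\kappa/2\ge C_\eps(1+\kappa)/3$. Otherwise define $\eta>0$ by $1-(1+\eta^2)^{-1/2}=\theta_0$. Then $\eta^2\le3\theta_0\le1/100$. Let
\[
A=\begin{bmatrix}A_1&0\\0&\kappa A_1\end{bmatrix},\qquad A_1=\begin{bmatrix}-1&\eta\\-\eta&-1\end{bmatrix}.
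\]
This matrix is normal, with condition number $\kappa$ and $\theta=\theta_0$. Its two blocks have characteristic polynomials $\omega_1(z)=(z+1)^2+\eta^2$ and $\omega_2(z)=(z+\kappa)^2+\kappa^2\eta^2$. The quadratic
\begin{align*}
q(z)&:=(z+1)\omega_2(z)-(z+\kappa)\omega_1(z)\\
&\phantom{:}=(\kappa-1)\big[(z+1)(z+\kappa)+\eta^2((\kappa+1)z+\kappa)\big]
\end{align*}
is negative at $-1$ and positive at $-1+\eta^2$. Hence $q(-t_1)=0$ for some $t_1\in(1-\eta^2,1)$. As $\omega_2(A_1)$ and $\omega_1(\kappa A_1)$ are nonsingular, we can choose $\vb\in\R^4$ with
\[
\omega_2(A)\vb=\omega_2(-t_1)\,\vu_1,\qquad\omega_1(A)\vb=\omega_1(-t_1)\,\vu_3.
\]
Then $q(A)\vb$ is a nonzero vector in $\Span\{\vu_2,\vu_4\}$. The residuals $\vb-(t_1I+A)\vx$ with $\vx\in\spK_2$ are the vectors $r(A)\vb$ with $r\in\Pi_2$ and $r(-t_1)=1$, that is, the vectors
\[
\alpha\vu_1+(1-\alpha)\vu_3+\beta\,q(A)\vb,\qquad\alpha,\beta\in\C.
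\]
Let $S$ be symmetric positive definite, with $S^2$ acting as the identity on $\Span\{\vu_2,\vu_4\}$ and as
\[
\begin{bmatrix}1-\eps\sqrt{1-\eps^2}&\eps^2\\ \eps^2&1+\eps\sqrt{1-\eps^2}\end{bmatrix}
\]
on $\Span\{\vu_1,\vu_3\}$. This block has eigenvalues $1\pm\eps$, so~\eqref{eq:sketch} holds. The sketched residual norm is minimal for $\beta=0$ and
\[
\alpha=\frac12+\frac{\eps}{2\sqrt{1-\eps^2}}=\frac12+\frac{C_\eps-C_\eps^{-1}}4\ge\frac{C_\eps}4.
\]
Considering only the first block of the error, we obtain
\[
\|\widetilde\ve_2(t_1)\|\ge\frac{\alpha}{\sqrt{(1-t_1)^2+\eta^2}}\ge\frac{C_\eps}{5\eta}.
\]

Next let $t_2=2\kappa$, $\omega=\omega_1/\omega_1(-t_1)$, and
\[
h(z)=\frac{\kappa+z}{(t_1+z)(t_2+z)}=\frac{\nu_1}{t_1+z}+\frac{\nu_2}{t_2+z}.
\]
Here $\nu_1=(\kappa-t_1)/(2\kappa-t_1)\ge1/3$ and $0<\nu_2=1-\nu_1\le2/3$. Define $f$ by~\eqref{eq:discrete} with $\mu_i=\omega(-t_i)\nu_i>0$, so that $\mu_1=\nu_1$. Then~\eqref{eq:factor} holds for some $p\in\Pi_1^\R$, and $\vw=\vu_3$. Consequently,
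\[
E_2^I\le\|h(A)\vu_3\|=|h(-\kappa+i\kappa\eta)|\le\frac{\eta}{\kappa-1}\le\frac{3\eta}{1+\kappa}.
\]
By~\eqref{eq:res} and $\|(t_2I+A)^{-1}\|\le1/\kappa$, we have $\mu_2\|\widetilde\ve_2(t_2)\|\le C_\eps\nu_2/\kappa\le C_\eps/3$. Since $\eta\le1/10$,
\[
\|f(A)\vb-\widetilde\vf_2\|\ge\frac{C_\eps}{15\eta}-\frac{C_\eps}3\ge\frac{C_\eps}{30\eta}
\ge\frac{C_\eps(1+\kappa)}{90\eta^2}\,E_2^I\ge\frac{C_\eps(1+\kappa)}{270\,\theta_0}\,E_2^I.
\]
As the error is nonzero, Theorem~\ref{thm:general} implies $E_2^I>0$.
\hfill\end{proof}

\subsection{Complex coefficients}\label{sec:complex}

For complex non-Hermitian data, $\Pi_{m-1}^\R$ cannot be replaced by $\Pi_{m-1}$ in~\eqref{eq:Em}, whatever factor is allowed. This is so even for positive real $A$ and $S=I$. Let $Z$ be the $4\times4$ matrix with ones on the first subdiagonal and zeros elsewhere, and take
\[
\lambda=1+2i,\quad A=\lambda I+Z,\quad\vb=\vu_1,\quad m=3,\quad f(z)=\frac1z+\frac{64}{5+z}.
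\]
Then $\delta=1-\cos(\pi/5)>0$. From $\lambda+5=(2-2i)\lambda$ and $(2-2i)^4=-64$ we get $f'''(\lambda)=0$. Thus $f(A)\vb\in\Span\{\vu_1,\vu_2,\vu_3\}=\spK_3$, and the best approximation from $\spK_3$ is exact.

On the other hand, let $\zeta=t+\lambda$. The vector $\vn=[1,-\bar\zeta,\bar\zeta^2,-\bar\zeta^3]^T$ spans the orthogonal complement of $(tI+A)\spK_3$, so $\widetilde\vr_3(t)=\vn/\|\vn\|^2$. The first entry of $\widetilde\ve_3(t)$ is then $1/(\zeta\|\vn\|^2)$, which has positive real part for all $t\ge0$. Hence $\widetilde\vf_3\ne f(A)\vb$.

\section{Consequences for convergence and implementation}\label{sec:cons}

In this section $C_*$ stands for the factor in Theorem~\ref{thm:general} or, if $A$ is positive real, for the smaller of the factors in Theorems~\ref{thm:general} and~\ref{thm:pr}. The hypotheses of Theorem~\ref{thm:general} remain in force.

\subsection{A priori bounds}

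We first relate our results to~\eqref{eq:GS}. Let $A$ be positive real. Elman's polynomial $\omega(z)=(1-\delta z/\|A\|^2)^m$ satisfies $\|\omega(A)\|\le(\sin\beta_0)^m$ and $\omega(-t)\ge1$ for $t\ge0$. The identity
\[
f(z)-p(z)=\omega(z)\int_0^\infty\frac{\dmu(t)}{\omega(-t)\,(t+z)}
\]
defines a polynomial $p\in\Pi_{m-1}^\R$. As in~\cite{GS23}, we have $\|(tI+A)\vv\|^2\ge(t^2/\|A\|^2+2\rho t+1)\|A\vv\|^2$, and with $\rho\|A\|\le1$ this gives $\|A(tI+A)^{-1}\|\le\|A\|/(t+\rho\|A\|^2)$. Therefore
\[
E_m^{\AHA}\le\|A\|f(\rho\|A\|^2)\,\|\vb\|\,(\sin\beta_0)^m.
\]
With this one choice of $p$, Theorem~\ref{thm:pr} reproduces~\eqref{eq:GS}, for complex data as well, up to a factor of at most $\chi$. Other choices give much more.

\begin{corollary}\label{cor:sets}
Let $\Omega\subset\C\setminus(-\infty,0]$ be compact and symmetric about the real axis, with $\Lambda(A)\subset\Omega$. Suppose that $\|g(A)\|\le Q\max_\Omega|g|$ for all $g$ analytic near $\Omega$. Then
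\[
\|f(A)\vb-\widetilde\vf_m\|\le C_*\,Q\,\|\vb\|\min_{p\in\Pi_{m-1}}\max_{z\in\Omega}|f(z)-p(z)|.
\]
\end{corollary}

\begin{proof}
Since $f(\bar z)=\overline{f(z)}$, replacing the coefficients of $p$ by their real parts does not increase $\max_\Omega|f-p|$. Now bound $E_m^I$ by taking $g=f-p$.
\hfill\end{proof}

If the numerical range of $A$ avoids $(-\infty,0]$, its union with its mirror image is such a set, with $Q=1+\sqrt2$ by~\cite{CP17} and $Q=2$ by~\cite{LS26}. If $A$ is diagonalizable with eigenvector matrix $X$, we may take the finite set $\Omega=\Lambda(A)\cup\overline{\Lambda(A)}$ and $Q=\|X\|\|X^{-1}\|$. This choice accounts for clustered and outlying eigenvalues, which~\eqref{eq:GS} cannot do.

Linear convergence at a rate independent of $N$ also holds without positive realness.

\begin{corollary}\label{cor:rate}
There are $C>0$ and $\gamma\in(0,1)$, depending only on $\kappa$ and $\theta$, such that $\|f(A)\vb-\widetilde\vf_m\|\le C\,C_\eps\,f(\xi)\,\|\vb\|\,\gamma^m$.
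\end{corollary}

\begin{proof}
Replacing $A$ by $A/\xi$ and $f(z)$ by $f(\xi z)$ leaves $\widetilde\vf_m$, $\kappa$, and $\theta$ unchanged, so let $\xi=1$. Then $\|A\|=\sqrt\kappa$, and $\|(tI+A)^{-1}\|\le D$ for $t\ge0$ by Lemma~\ref{lem:cone}. Let $\Omega$ be the set of all $z$ with $|z|\le\sqrt\kappa+1$ whose distance from $(-\infty,0]$ is at least $1/(2D)$. This is a closed Jordan domain depending only on $\kappa$ and $\theta$. Neumann series show that $\|(zI-A)^{-1}\|\le2D$ for all $z$ outside the interior of $\Omega$. By Cauchy's formula, Corollary~\ref{cor:sets} applies with $Q=D\,\mathrm{length}(\partial\Omega)/\pi$.

Fix an open set $U\supset\Omega$ whose closure is a compact subset of $\C\setminus(-\infty,0]$. By the Bernstein--Walsh theorem~\cite[Chap.~IV]{Walsh69}, there are $C'>0$ and $\gamma<1$, depending only on $\Omega$ and $U$, with $\min_{p\in\Pi_{m-1}}\max_\Omega|f-p|\le C'\gamma^m\sup_U|f|$. Finally, $|f(z)|\le f(1)\sup_{t\ge0}(t+1)/|t+z|$, and the supremum is bounded for $z\in U$.
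\hfill\end{proof}

\subsection{Quadrature and stopping criterion}

In practice the integral in~\eqref{eq:sgmres} is replaced by a quadrature rule. If the nodes are nonnegative and the weights positive, the computed vector $\widetilde\vf_{m,\ell}$ is the exact sketched GMRES approximant for a function $f_\ell$ of the form~\eqref{eq:discrete}. Our theorems and the triangle inequality then give
\[
\|f(A)\vb-\widetilde\vf_{m,\ell}\|_M\le C_*E_m^M+(1+C_*)\,\|f(A)\vb-f_\ell(A)\vb\|_M.
\]
The second term does not depend on $m$, so one sufficiently accurate rule serves all iterations.

The norms $\|S\widetilde\vr_m(t)\|$ are by-products of the small least-squares problems. Given $\xi$, the quantity $\Delta_m$ in~\eqref{eq:Delta} can thus be evaluated without any vector of length $N$. For real data or Hermitian $A$, observation~1 together with~\eqref{eq:upper} and~\eqref{eq:lower} shows that it is a two-sided error estimate:
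\[
\frac{\Delta_m}{D\sqrt{1+\eps}}\le\|f(A)\vb-\widetilde\vf_m\|\le\frac{D\,\Delta_m}{\sqrt{1-\eps}}.
\]

\subsection{Related methods and functions}

Lemma~\ref{lem:transfer} also applies to the standard Arnoldi (FOM) approximant $\vf_m=V_mf(V_m^HAV_m)V_m^H\vb$, where the columns of $V_m$ form an orthonormal basis of $\spK_m$. The result extends the near instance optimality of~\cite{Schweitzer25,CP26} to non-Hermitian matrices, with the constant that C\'ea's lemma gives for $f(z)=1/z$. For Hermitian $A$, the constant in~\cite{CP26} is smaller.

\begin{corollary}\label{cor:fom}
If $A$ is positive real and $f$ is a Stieltjes function, then $\|f(A)\vb-\vf_m\|\le\chi\,E_m^I$. For every $\chi>1$ there is an instance with equality and $E_m^I>0$.
\end{corollary}

\begin{proof}
We have $f(A)\vb-\vf_m=\int_0^\infty\ve(t)\dmu(t)$, where $\ve(t)=\vx(t)-V_m(tI+V_m^HAV_m)^{-1}V_m^H\vb$ is continuous, is $O(1/t)$, and satisfies $(tI+A)\ve(t)\perp\spK_m$. Take $M=I$ and $\vg=P\ve(t)$. Then
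\[
(t+\delta)\|\vg\|^2\le|\vg^H(tI+A)\vg|=|\vg^HA(I-P)\ve(t)|\le\|(I-P)A^H\vg\|\,\|(I-P)\ve(t)\|.
\]
From $\|PA^H\vg\|\ge\delta\|\vg\|$ we get $\|(I-P)A^H\vg\|\le\delta\sqrt{\chi^2-1}\,\|\vg\|$. Since $\delta/(t+\delta)\le c_I(t)$, condition~\eqref{eq:L} holds with $L=\sqrt{\chi^2-1}$, and the bound follows.

For equality let $A$ be the plane rotation by the angle $\beta_0=\arccos(1/\chi)$, and take $\vb=\vu_1$, $f(z)=1/z$, and $m=1$. The error is $\tan\beta_0$, while $E_1^I=\sin\beta_0$.
\hfill\end{proof}

\begin{remark}\normalfont
Theorems~\ref{thm:general} and~\ref{thm:pr} hold with the same factors for functions $zf(z)$, such as $z^{1/2}$ and $\log(1+z)$, if one uses the approximant $\int_0^\infty(\vb-t\,\widetilde\vx_m(t))\dmu(t)\in\spK_m$. For $f$ as in~\eqref{eq:discrete}, this follows from $zf(z)=\sum_i\mu_i-\sum_it_i\mu_i/(t_i+z)$ by absorbing the constant into $p$. Observation~3 again gives the general case: comparison with $\vx=\vb/t$ shows $\|\widetilde\vr_m(t)\|\le C_\eps\|A\vb\|/t$, so the integrand $A\vx(t)+t\,\widetilde\ve_m(t)$ is $O(1/t)$.
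\end{remark}

\section{Conclusions}\label{sec:concl}

For Stieltjes functions, sketched GMRES is at every iteration within a fixed factor of the best real polynomial approximation, and hence of the best Krylov approximation when the data are real. This holds for every matrix at which all Stieltjes functions are defined. We have found the worst-case factor exactly for positive real matrices, and up to an absolute constant for general matrices with $\kappa\ge2$ in the Euclidean norm.

Several questions remain. For complex non-Hermitian problems, such as the lattice QCD example in~\cite{GS23}, the method is observed to follow the best complex polynomial. By section~\ref{sec:complex}, a proof would need further assumptions on $A$ or $f$. Moreover, our lower bounds choose $S$ and $\vb$ adversarially for one value of $m$, so smaller factors may hold for random sketches or for most iterations. Finally, our analysis does not address rounding errors, in particular those caused by the ill-conditioned bases of truncated orthogonalization.

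\end{document}
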